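\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gaining perspective from a pyramid and a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider relaxations of the disjunction $x\in\{0\}\cup[\ell,u]$, with an
indicator variable $z$ and a variable $y$ for the cost $x^p$, where $p>1$.
As $q$ goes from $0$ to $p-1$, the inequality $yz^q\geq x^p$ leads from the
na\"{\i}ve relaxation to the perspective relaxation. Lee, Skipper and Speakman
found the volume of every member of this family, by a case analysis of planar
slices. We prove their formula, over its whole range of parameters, with no
slices, no cases, and no integral to evaluate. Each relaxation is a pyramid with
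one piece removed, and a monomial map with constant Jacobian determinant turns
that piece into a box. For a general convex increasing cost, looking at the
removed piece reduces the volume of the na\"{\i}ve relaxation to a single
one-variable integral.

\medskip
\noindent\textbf{Keywords} mixed-integer nonlinear optimization $\cdot$
indicator variable $\cdot$ perspective $\cdot$ power cone $\cdot$ volume $\cdot$
monomial map
\end{abstract}

\section*{Introduction}

\subsubsection*{Background.}

Many models in MINLO (mixed-integer nonlinear optimization) contain an activity
that is either shut down or run at a level $x\in[\ell,u]$, at a convex cost
$f(x)$. A binary variable $z$ records the choice, and a variable $y$ carries the
cost. When integrality is dropped, the modeler can keep the constraint
$y\geq f(x)$ (the ``na\"{\i}ve relaxation'') or strengthen it to
$y\geq zf(x/z)$ (the ``perspective relaxation''; see \cite{FG,GL}). The second
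choice gives the convex hull, but it asks more of a solver, so one would like to
know how much it buys.

Volume was proposed as a yardstick for such questions in \cite{LM}. Lee, Skipper
and Speakman \cite{LSS} applied it to these two relaxations. For $f(x):=x^p$,
they also treated the intermediate constraints $yz^q\geq x^p$, with
$0\leq q\leq p-1$. Their central result \cite[Theorem~15]{LSS} is a closed formula
for the volume in terms of $p$, $q$, $\ell$ and $u$. The study was continued in
\cite{LSSX} for piecewise-linear under-estimators, and by Xu and Lee
\cite{XLsimplex,XLbox} for multivariate $f$.

The proof in \cite{LSS} slices at fixed $y$. It locates the points where the
curved boundary of a slice meets two lines, shows that a slice has one of two
shapes, and adds four double integrals whose limits involve fractional powers.
The case $q=0$ comes from a separate theorem. Xu and Lee observed that slicing at
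fixed $z$ is also possible \cite[Theorem~2.3 and Remark~2.4]{XLsimplex}, and this
is much shorter. Their results \cite[Theorems~2.1, 2.2 and Lemma~2.5]{XLbox} yield
the two ends of the family, $q=0$ and $q=p-1$. Those results do not cover
$0<q<p-1$, although the calculation can be adapted: integrate out $y$, rescale $x$
by $z$, and evaluate the two integrals that remain.

\subsubsection*{Contribution and organization.}

We prove \cite[Theorem~15]{LSS} by looking at the piece that the nonlinear
constraint cuts away from a pyramid. That piece is described by constant bounds on
the three monomials
\[
x/z,\qquad yz^q/x^p,\qquad z,
\]
so it is a box in these coordinates. Raising the first and last to suitable powers
makes the Jacobian determinant constant. The whole calculation is then the product
of the diagonal entries of a triangular $3\times3$ matrix, and it is the same for
every $q$.

Our proofs use no result of the papers above, but they do use some of their ideas.
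The perspective relaxation is measured as a pyramid in \cite[Theorem~2]{LSS}. The
coordinate $x/z$, and the splitting of a volume into a term for the upper bound on
$y$ and a term for the lower bound, appear in \cite{XLsimplex,XLbox}. What we add
is the map onto a box, which disposes of the remaining integrations.

In \S\ref{sec:sets}, we define the sets. In \S\ref{sec:power}, we prove the volume
formula and read off the comparisons that \cite{LSS} draws from it. In
\S\ref{sec:naive}, we treat the na\"{\i}ve relaxation for general $f$. There one
single integral replaces the four double integrals of \cite[Theorem~5]{LSS} and,
in the univariate case, the double integral of \cite[Theorem~2.3]{XLsimplex}. We
close with some remarks in \S\ref{sec:conc}.

\subsubsection*{Notation and two standard facts.}

We write $\vol$ for Lebesgue measure on $\mathbb{R}^3$, and we set $0^0:=1$.
Results of \cite{LSS} are numbered as in its arXiv version of January 2020.

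We use two textbook facts. First, a pyramid of height $1$ over a base of area $B$
has volume $B/3$. Second, if $\Phi$ is a diffeomorphism between open subsets of
$\mathbb{R}^3$ whose Jacobian determinant is a constant $c>0$, then
$\vol(\Phi(H))=c\vol(H)$ for every measurable subset $H$ of its domain (see
\cite[Theorem~2.47]{Folland}, for example).

\section{The sets}\label{sec:sets}

We fix $u>\ell>0$. In every relaxation, $(x,z)$ ranges over the triangle
\[
T:=\left\{(x,z)\in\mathbb{R}^2 ~:~ uz\geq x\geq \ell z,~ 1\geq z\geq0\right\}.
\]
To have a finite volume, we need an upper bound on $y$. As in \cite{LSS}, a bar
indicates the bound $y\leq zf(u)$, and a cap indicates the secant bound
$y\leq L_f(x,z)$, where
\[
L_f(x,z):=f(\ell)z+\frac{f(u)-f(\ell)}{u-\ell}\,(x-\ell z).
\]
For $f(x):=x^p$, with $p>1$ and $0\leq q\leq p-1$, the relaxations are
\begin{align*}
\bar S^q_p&:=\left\{(x,y,z) ~:~ (x,z)\in T,~ zu^p\geq y,~ yz^q\geq x^p\right\},\\
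\hat S^q_p&:=\left\{(x,y,z) ~:~ (x,z)\in T,~ L_f(x,z)\geq y,~ yz^q\geq x^p\right\}.
\end{align*}
For $f$ continuous, convex and increasing on $[0,u]$, with $f(0)=0$, the
na\"{\i}ve relaxations are
\begin{align*}
\bar S^0_f&:=\left\{(x,y,z) ~:~ (x,z)\in T,~ zf(u)\geq y\geq f(x)\right\},\\
\hat S^0_f&:=\left\{(x,y,z) ~:~ (x,z)\in T,~ L_f(x,z)\geq y\geq f(x)\right\}.
\end{align*}

\section{The volume for convex power functions}\label{sec:power}

\subsection{A pyramid and a box.}

\begin{theorem}[{\cite[Theorem~15]{LSS}}]\label{thm:main}
Let $p>1$, $0\leq q\leq p-1$ and $u>\ell>0$. Then
\begin{align*}
\vol(\bar S^q_p)
&=\frac{u^p(u-\ell)}{3}-\frac{u^{p+1}-\ell^{p+1}}{(p+1)(p-q+2)}\\[4pt]
&=\frac{(p^2-pq+3p-q-1)u^{p+1}+3\ell^{p+1}-(p+1)(p-q+2)\ell u^p}{3(p+1)(p-q+2)}.
\end{align*}
\end{theorem}

\begin{proof}
Consider the following subsets of the open positive orthant:
\begin{align*}
P&:=\left\{(x,y,z) ~:~ \ell<x/z<u,\quad 0<y/z<u^p,\quad 0<z<1\right\},\\
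H&:=\left\{(x,y,z) ~:~ \ell<x/z<u,\quad 0<yz^q/x^p<1,\quad 0<z<1\right\}.
\end{align*}
The set $P$ is a pyramid of height $1$ over a $(u-\ell)\times u^p$ rectangle. It
contains $H$, because $p-q\geq1$ gives $y<(x/z)^pz^{p-q}\leq u^pz$ on $H$. Away
from the five planes bounding $P$, the sets $\bar S^q_p$ and $P\setminus H$
coincide. So $\vol(\bar S^q_p)=u^p(u-\ell)/3-\vol(H)$.

The map
\[
\Phi(x,y,z):=\left((x/z)^{p+1},~ yz^q/x^p,~ z^{p-q+2}\right)
\]
is a diffeomorphism of the open positive orthant (solve for $z$, then $x$, then
$y$). It takes $H$ onto the box $(\ell^{p+1},u^{p+1})\times(0,1)\times(0,1)$. With
rows and columns in the order $z,x,y$, its Jacobian matrix is triangular, with
determinant
\[
(p-q+2)z^{p-q+1}\cdot\frac{(p+1)x^p}{z^{p+1}}\cdot\frac{z^q}{x^p}=(p+1)(p-q+2).
\]
Hence $(p+1)(p-q+2)\vol(H)=u^{p+1}-\ell^{p+1}$, which gives the first expression.
The second is the first over a common denominator.
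\end{proof}

\subsection{Comparing relaxations.}

Passing to the secant bound changes only the base of the pyramid.

\begin{corollary}[{\cite[Corollary~16]{LSS}}]\label{cor:cap}
Let $p>1$, $0\leq q\leq p-1$ and $u>\ell>0$. Then
\[
\vol(\hat S^q_p)=\frac{(u-\ell)(u^p+\ell^p)}{6}
-\frac{u^{p+1}-\ell^{p+1}}{(p+1)(p-q+2)}.
\]
\end{corollary}

\begin{proof}
In the definition of $P$, replace $y/z<u^p$ by $y<L_f(x,z)$, with $f(x):=x^p$. The
base becomes a trapezoid of area $(u-\ell)(u^p+\ell^p)/2$. A convex function lies
below its secant, so on $H$ we have $y<z(x/z)^p\leq L_f(x,z)$. Thus the new pyramid
still contains $H$, and we subtract $\vol(H)$ as before.
\end{proof}

Keeping the two terms apart also shortens the comparison of two values of $q$.

\begin{corollary}[{see \cite[Corollaries~17 and~20]{LSS}}]\label{cor:compare}
Let $p>1$, $0\leq q_1<q_2\leq p-1$ and $u>\ell>0$, and put
$V_i:=\vol(\hat S^{q_i}_p)$. Then
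\[
V_1-V_2=\frac{(q_2-q_1)(u^{p+1}-\ell^{p+1})}{(p+1)(p-q_1+2)(p-q_2+2)}
\]
and
\[
\frac{V_1-V_2}{V_1}>\frac{6(q_2-q_1)}{(p-q_2+2)\bigl((p+1)(p-q_1+2)-6\bigr)}.
\]
The ratio tends to this bound as $\ell/u\to0$.
\end{corollary}

\begin{proof}
Let $D:=u^{p+1}-\ell^{p+1}$ and $c_i:=(p+1)(p-q_i+2)$, and note that $c_i>6$. Let
$\varepsilon:=(\ell u^p-u\ell^p)/D$, which is positive and tends to $0$ with
$\ell/u$. Corollary~\ref{cor:cap} says that $V_i/D=(1-\varepsilon)/6-1/c_i$.
Subtracting gives the first formula, and in particular $V_1>0$. Therefore
\[
\frac{V_1-V_2}{V_1}=\frac{1/c_2-1/c_1}{(1-\varepsilon)/6-1/c_1}
>\frac{1/c_2-1/c_1}{1/6-1/c_1}=\frac{6(c_1-c_2)}{c_2(c_1-6)},
\]
which is the stated bound. The gap vanishes as $\varepsilon\to0$.
\end{proof}

With $q_1=0$ and $q_2=p-1$, we recover the conclusion of
\cite[Corollary~21]{LSS}: the perspective inequality removes more than the
fraction $2/(p+4)$ of the na\"{\i}ve relaxation.

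\section{The volume for the na\"{\i}ve relaxation}\label{sec:naive}

For general $f$, we no longer have a monomial map. But the removed piece is still
simple, because its sections at fixed $x$ are rectangles.

\begin{theorem}\label{thm:naive}
Let $u>\ell>0$, and let $f$ be continuous, convex and increasing on $[0,u]$, with
$f(0)=0$. Put
\[
I_f:=\int_0^u f(x)\left(\min\left\{1,\frac{x}{\ell}\right\}-\frac{x}{u}\right)dx.
\]
Then
\[
\vol(\bar S^0_f)=\frac{(u-\ell)f(u)}{3}-I_f,
\qquad
\vol(\hat S^0_f)=\frac{(u-\ell)(f(u)+f(\ell))}{6}-I_f.
\]
\end{theorem}

\begin{proof}
The leading terms are the volumes of the pyramids $0\leq y\leq zf(u)$ and
$0\leq y\leq L_f(x,z)$, where $(x,z)\in T$. For $(x,z)\in T$ with $z>0$, the
hypotheses on $f$ give
\[
0\leq f(x)\leq zf(x/z)\leq L_f(x,z)\leq zf(u).
\]
So both pyramids contain the set given by $0\leq y<f(x)$ and $(x,z)\in T$, and
removing it leaves $\bar S^0_f$ and $\hat S^0_f$, respectively. The section of
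this set at $x\in[0,u]$ is the rectangle $0\leq y<f(x)$,
$x/u\leq z\leq\min\{1,x/\ell\}$. Hence its volume is $I_f$.
\end{proof}

Theorem~\ref{thm:naive} does not involve $f^{-1}$. It also applies as it stands to
piecewise-defined functions, such as the convex envelope for which
\cite[Theorem~10]{LSS} distinguishes three cases.

For comparison, we recall how the unevaluated expression in
\cite[Theorem~5]{LSS} describes the same volume. Fix $y\in[0,f(u)]$, and put
$\xi:=f^{-1}(y)$ and $m:=\min\{1,\xi/\ell\}$. The constraints of $\bar S^0_f$
become $y/f(u)\leq z\leq m$ and $\ell z\leq x\leq\min\{uz,\xi\}$. We have
$y/f(u)\leq\xi/u\leq m$, the first inequality by convexity. So
\[
\vol(\bar S^0_f)=\int_0^{f(u)}\left(\int_{y/f(u)}^{\xi/u}(uz-\ell z)\,dz
+\int_{\xi/u}^{m}(\xi-\ell z)\,dz\right)dy,
\]
and splitting at $y=f(\ell)$ gives their four integrals.

If $f$ has a known second antiderivative, then nothing is left to integrate.

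\begin{corollary}
In Theorem~\ref{thm:naive}, if $F''=f$ on $[0,u]$ and $F(0)=0$, then
\[
I_f=\frac{F(u)}{u}-\frac{F(\ell)}{\ell}.
\]
\end{corollary}

\begin{proof}
We have $I_f=\int_0^u(1-x/u)f(x)\,dx-\int_0^\ell(1-x/\ell)f(x)\,dx$. By Taylor's
formula, $\int_0^t(1-x/t)f(x)\,dx=F(t)/t-F'(0)$ for $0<t\leq u$.
\end{proof}

For example, for $f(x):=b^x-1$ with $b>1$, we take
$F(x):=(b^x-1)/(\ln b)^2-x^2/2$ and obtain \cite[Corollary~7]{LSS}:
\[
\vol(\hat S^0_f)=\frac{(u-\ell)(b^u+b^\ell+1)}{6}
-\frac{1}{(\ln b)^2}\left(\frac{b^u-1}{u}-\frac{b^\ell-1}{\ell}\right).
\]

\section{Concluding remarks}\label{sec:conc}

Each part of the formula in Theorem~\ref{thm:main} now has a meaning. The term
$u^p(u-\ell)/3$ is the volume of a pyramid, $u^{p+1}-\ell^{p+1}$ is the volume of
a box, and $(p+1)(p-q+2)$ is a Jacobian determinant. The exponent $q$ enters only
through the determinant, which does not involve $\ell$ or $u$. This explains why,
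for fixed $p$, ranking variables by the volume gained from raising $q_1$ to $q_2$
always amounts to ranking them by $u^{p+1}-\ell^{p+1}$. For $p=2$, that is the
ranking tested computationally in \cite{LSS}.

The proof of Theorem~\ref{thm:main} makes no use of convexity. It goes through
unchanged whenever $p\geq0$, $q\leq p-1$ and $u>\ell\geq0$, provided that we
restrict to $z>0$ when $q$ is negative.

\end{document}
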